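# A Short Proof of the Finite Convergence of Howard's Algorithm for Bilateral Problems with Strictly T-Monotone Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yang showed that Howard's algorithm for a bilateral variational inequality in $\mathbb{R}^n$ with a continuous, strictly T-monotone operator converges monotonically in at most $n+1$ iterations. We give a shorter, self-contained proof. It rests on one observation: a positive sum has a positive term. Applied to two consecutive iterates in one order, this gives monotonicity, and in the other order it gives the iteration bound. The proof uses no continuity and allows ties to be broken arbitrarily. As in the original theorem, it concerns the iterates generated by the algorithm. We show separately that these exist if the operator is continuous on $\mathbb{R}^n$ and the first subproblem is solvable. For the original tie-breaking rule we lower the bound to $n$, which is sharp. Finally, we show that the primal-dual active set method can cycle when both obstacles are finite, so the theorem does not carry over to it in general.

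## 1. Introduction

Variational inequalities with T-monotone operators arise when obstacle problems for linear and semilinear elliptic equations are discretized. Active set methods, among them Howard's algorithm (policy iteration), solve such problems by alternating two steps. They guess which components lie on an obstacle, and then solve a reduced problem for the other components. For operators with a suitable order structure, the number of guesses is at most linear in the number $n$ of unknowns.

Results of this kind go back to Chandrasekaran [1] for Z-matrices and to Tamir [2] for Z-functions. Hintermüller, Ito, and Kunisch [3] proved monotone convergence of the primal-dual active set method for M-matrices and one obstacle. Bokanowski, Maroso, and Zidani [4] obtained linear iteration bounds for Howard's algorithm with a linear operator and one or two obstacles. Short proofs for M-matrices and one obstacle are given by Brugnano and Sestini [5], by Reisinger and Witte [6], and by Han, Wu, and Zhou [7, Theorem 4.1]. The nonlinear bilateral case is the main theorem of He and Yang [8, Theorem 9].

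The proofs in [5–8] have two stages. First, the operators of the subproblems are shown to be inverse monotone, which gives monotonicity of the iteration. In [8] this takes a perturbation argument (Lemma 4), a comparison principle (Lemma 5), and an analysis of three auxiliary functions through an inner family of controls (Lemma 8). Second, the successive policies are shown to be nested, which bounds their number. This stage depends on the rule for breaking ties; see in particular [6, Corollary 2.3].

In this paper, one lemma, read directly from the definition of strict T-monotonicity, replaces both stages. It provides an index at which two residuals increase together. From one iterate to the next, no such index can exist. In the opposite direction, from the first iteration on, such an index is a component that leaves the upper obstacle, and each component can do so only once.

The ingredients have precedents. The lemma is a comparison principle in contrapositive form, and a one-sided version of the P-function property of Moré and Rheinboldt [9]. The sign argument for monotonicity is the usual policy improvement step, and counting released components is classical [1, 4]. Our contribution is the direct derivation of the lemma and its second use in place of the nesting argument, which we have not found in earlier proofs.

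Section 2 states the problem and proves the lemma, and Section 3 describes the algorithms. Section 4 proves the main theorem, followed by some supplements that its proof does not need. Section 5 gives two examples, and Section 6 concludes.

## 2. Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge1$. Inequalities, maxima, and minima of vectors are taken componentwise, and $v^+=\max\{v,0\}$. Fix $\phi\le\psi$ in $\mathbb{R}^n$ and put $K=\{v:\phi\le v\le\psi\}$. The operator $f:D\to\mathbb{R}^n$ is defined on a set $D$ with $K\subseteq D\subseteq\mathbb{R}^n$, for instance $D=\mathbb{R}^n$.

*Definition 1.* The operator $f$ is *strictly T-monotone* if
$$\langle f(u)-f(v),(u-v)^+\rangle>0\quad\text{for all }u,v\in D\text{ with }u\not\le v. \tag{1}$$

This combines Definitions 1 and 2 of [8].

*Problem 2.* Find $x\in K$ such that
$$\langle f(x),v-x\rangle\ge0\quad\text{for all }v\in K. \tag{2}$$

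Define
$$F(x)=\min\{f(x),\,x-\phi\},\qquad G(x)=\max\{F(x),\,x-\psi\}.$$
If $P_K$ denotes the Euclidean projection onto $K$, then
$$x-G(x)=\min\{\max\{x-f(x),\phi\},\psi\}=P_K(x-f(x)). \tag{3}$$
Since (2) says exactly that $x=P_K(x-f(x))$, the solutions of (2) are the zeros of $G$.

We call $F_i(x)$ and $x_i-\psi_i$ the two *residuals* of the index $i$ at $x$. Thus $G_i(x)$ is the larger residual.

**Lemma 3.** *Let $f$ be strictly T-monotone, and let $u,v\in D$ with $u\not\le v$. Then some index $i$ has both residuals larger at $u$ than at $v$:*
$$u_i>v_i\quad\text{and}\quad F_i(u)>F_i(v).$$

*Proof.* The sum in (1) has a positive term, so $u_i>v_i$ and $f_i(u)>f_i(v)$ for some $i$. Both arguments of the minimum defining $F_i$ are then larger at $u$ than at $v$. ∎

## 3. Howard's Algorithm for the Variational Inequality Problem

At each index, Howard's algorithm selects the larger residual and makes it vanish at the next iterate.

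> **Algorithm 1 (Howard's algorithm).**
>
> *Step 1.* Choose any $\beta^0\in\{0,1\}^n$ and set $k=0$.
>
> *Step 2.* Find $x^k\in D$ with $F_i(x^k)=0$ where $\beta_i^k=0$, and $x_i^k=\psi_i$ where $\beta_i^k=1$. Stop if $k\ge1$ and $x^k=x^{k-1}$.
>
> *Step 3.* Set $\beta_i^{k+1}=0$ if $F_i(x^k)>x_i^k-\psi_i$, and $\beta_i^{k+1}=1$ if $F_i(x^k)<x_i^k-\psi_i$. In a tie, take either value. Increase $k$ by one and go to Step 2.

*Remark 4.* Algorithm 2 of [8] is the special case in which every tie is resolved by $\beta_i^{k+1}=0$. We call this the *standard rule*. (Step 3 is printed there with $F_i^\beta$, but the proof there uses $F_i$, as we do.) As in [8], one iteration means one execution of Step 2, which is a problem with a lower obstacle only.

Steps 2 and 3 say the following for every $i\in N$ and $k\ge0$.

- **(R1)** One of the two residuals of $i$ vanishes at $x^k$. In particular, $G_i(x^k)\ge0$.
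- **(R2)** A residual of $i$ that equals $G_i(x^k)$ at $x^k$ vanishes at $x^{k+1}$.

If $x^{k+1}=x^k$, then (R2) gives $G(x^k)=0$, so this vector also solves every later subproblem. We therefore regard a run that stops as an infinite sequence that is eventually constant.

The second method considered in [8] depends on a parameter $c>0$.

> **Algorithm 2 (the primal-dual active set method).** Starting from $(x^0,\lambda^0)$, form for $k\ge0$ the sets
> $$\mathcal J_\phi^k=\{i:\lambda_i^k>c(x_i^k-\phi_i)\},\qquad \mathcal J_\psi^k=\{i:\lambda_i^k<c(x_i^k-\psi_i)\}.$$
> Then solve $\lambda^{k+1}=f(x^{k+1})$ subject to $x^{k+1}=\phi$ on $\mathcal J_\phi^k$, $x^{k+1}=\psi$ on $\mathcal J_\psi^k$, and $\lambda^{k+1}=0$ elsewhere.

## 4. Convergence Results

The following theorem contains [8, Theorem 9].

**Theorem 5.** *Let $f$ be strictly T-monotone, and let $\{x^k\}$ be a sequence generated by Algorithm 1, with any $\beta^0$ and any resolution of ties. Then (2) has exactly one solution $x^*$, and*

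*(a) $x^{k+1}\le x^k$ for all $k\ge0$, and $x^k\le\psi$ for all $k\ge1$;*

*(b) $x^k=x^*$ for all $k\ge n+1$.*

*Proof.* (a) By (R1) and (R2), every index has a residual that is nonnegative at $x^k$ and zero at $x^{k+1}$. So no index has both residuals larger at $x^{k+1}$ than at $x^k$, and Lemma 3 gives $x^{k+1}\le x^k$.

If $x_i^0>\psi_i$, then $F_i(x^0)=0$ by (R1), so $x_i^1=\psi_i$ by (R2). Otherwise $x_i^1\le x_i^0\le\psi_i$. Hence $x^k\le x^1\le\psi$ for $k\ge1$.

(b) Suppose that $k\ge1$ and $x^{k+1}\ne x^k$. By (a) and Lemma 3, some index $i$ satisfies
$$x_i^{k+1}<x_i^k\le\psi_i,\qquad F_i(x^{k+1})<F_i(x^k).$$
Now (R1) at $x^{k+1}$ gives $F_i(x^{k+1})=0$. Thus $F_i(x^k)>0$, and (R1) at $x^k$ gives $x_i^k=\psi_i$. We have found an index with
$$x_i^k=\psi_i>x_i^{k+1},\qquad F_i(x^k)>0. \tag{4}$$
Since the sequence is nonincreasing, each index satisfies (4) for at most one $k$. Therefore $x^{m+1}=x^m$ for some $m$ with $1\le m\le n+1$, and $G(x^m)=0$ by (R2). The sequence is constant from then on, because (4) is impossible when $G(x^k)=0$.

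Finally, two zeros $u\not\le v$ of $G$ would give $G_i(u)>G_i(v)$ for some $i$ by Lemma 3. So the solution is unique. ∎

This completes the proof of the main theorem. The rest of the section is supplementary.

*Remark 6.* The proof uses only one property of $f$: if $u\not\le v$, then $u_i>v_i$ and $f_i(u)>f_i(v)$ for some $i$. It therefore also covers $f(x)=Ax-b$ for every nonsingular M-matrix $A$, whether or not $f$ is T-monotone. Indeed, let $d=u-v$ and $S=\{i:d_i>0\}\neq\emptyset$. If $(Ad)_S\le0$, then $A_{SS}d_S\le0$, because the off-diagonal entries of $A$ are nonpositive. Since $A_{SS}^{-1}\ge0$, this gives the contradiction $d_S\le0$.

Like [8, Theorem 9], Theorem 5 takes the iterates as given. Some assumption of this kind is necessary: for $n=1$, $f(x)=-e^{-x}$, and $\beta^0=0$, the first subproblem has no solution. For continuous operators on $\mathbb{R}^n$, only the first subproblem can fail.

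**Proposition 7.** *Let $f$ be continuous and strictly T-monotone on $D=\mathbb{R}^n$. If $x^0$ exists, then every subproblem of Algorithm 1 has exactly one solution. In particular, this holds for $\beta^0=(1,\dots,1)$, where $x^0=\psi$.*

*Proof.* Two solutions of the same subproblem share a vanishing residual at every index, so they coincide by Lemma 3.

Suppose that $x^k$ exists. Step 2 implies $x^k\ge\phi$. Put $I=\{i:\beta_i^{k+1}=0\}$ and consider the nonempty compact box
$$B=\{y:\ \phi_i\le y_i\le x_i^k+1\text{ for }i\in I,\quad y_i=\psi_i\text{ for }i\notin I\}.$$
By Brouwer's theorem, the continuous map $y\mapsto P_B(y-f(y))$ of $B$ into itself has a fixed point $y$. The computation in (3) gives
$$\max\{F_i(y),\,y_i-x_i^k-1\}=0\quad\text{for }i\in I. \tag{5}$$
For $i\in I$ we thus have $F_i(y)\le0\le G_i(x^k)=F_i(x^k)$. For $i\notin I$ we have $y_i-\psi_i=0\le G_i(x^k)=x_i^k-\psi_i$. Lemma 3 yields $y\le x^k$, so (5) reduces to $F_i(y)=0$ for $i\in I$. Hence $y$ solves the next subproblem. ∎

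Under the standard rule, one iteration can be saved by excluding the extreme case. A similar device is used for linear unilateral problems in [6, Corollary 2.3].

**Proposition 8.** *In Theorem 5, let ties be resolved by the standard rule. Then $x^k=x^*$ for all $k\ge n$, so the algorithm stops with $k\le n+1$.*

*Proof.* Suppose that $x^n\ne x^*$. By the proof of Theorem 5(b), $x^{k+1}\ne x^k$ for $k=1,\dots,n$, and so every index satisfies (4) for one of these $k$. Consequently $x_i^{n+1}<\psi_i$ for all $i$, and $F(x^{n+1})=0$ by (R1).

Since $x^0\ge x^{n+1}$ and $x^0\ne x^{n+1}$, Lemma 3 gives an index $j$ with $F_j(x^0)>0$. Then $x_j^0=\psi_j$, and so $\beta_j^1=0$. Whenever $\beta_j^k=0$ with $k\ge1$, we have $F_j(x^k)=0\ge x_j^k-\psi_j$, and the standard rule gives $\beta_j^{k+1}=0$. Thus $F_j(x^k)=0$ for all $k\ge1$, and $j$ never satisfies (4) with $k\ge1$. This is a contradiction. ∎

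With only one obstacle the two algorithms agree, as is known in the linear case [4].

**Corollary 9.** *Let $f$ be strictly T-monotone, and let there be no lower obstacle, that is, $\phi_i=-\infty$ for all $i$. For any $c>0$ and any $(x^0,\lambda^0)$, a sequence generated by Algorithm 2 satisfies $x^{k+1}\le x^k$ for $k\ge1$ and $x^k=x^*$ for $k\ge n+1$.*

*Proof.* Here $F=f$, and (3), Lemma 3, Theorem 5, and Proposition 8 hold with the same proofs. The sets $\mathcal J_\phi^k$ are empty. For $k\ge1$ we have $\lambda^k=f(x^k)$, and at each index one of $f_i(x^k)$ and $x_i^k-\psi_i$ vanishes. Hence $i\in\mathcal J_\psi^k$ if and only if $f_i(x^k)<x_i^k-\psi_i$. So $x^1,x^2,\dots$ is a run of Algorithm 1 under the standard rule, started from the indicator vector of $\mathcal J_\psi^0$. Theorem 5(a) and Proposition 8 now apply. ∎

## 5. Examples

*Example 10 (Proposition 8 is sharp).* Let $\phi_i=-n-1$, $\psi_i=0$, and
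$$f_i(x)=x_i-x_{i-1}-1,\qquad i\in N,$$
where $x_0$ stands for the constant $-n-1$. For $p=(u-v)^+$ and $p_0=0$,
$$\langle f(u)-f(v),p\rangle\ \ge\ \sum_{i=1}^n(p_i-p_{i-1})p_i\ =\ \frac12p_n^2+\frac12\sum_{i=1}^n(p_i-p_{i-1})^2,$$
so $f$ is strictly T-monotone on $\mathbb{R}^n$. Starting from $\beta^0=(1,\dots,1)$, the iterates for $0\le k\le n$ are
$$x_i^k=\begin{cases}i-n-1,& i\le k,\\ 0,& i>k.\end{cases}$$
Indeed, for $k<n$ this vector has $F_i=0$ for $i\le k$, $F_{k+1}=n-k>0$, and $F_i=-1$ for $i>k+1$. Step 3 therefore sets $\beta_i^{k+1}=0$ exactly for $i\le k+1$, and the formula follows by induction. In particular, $x^{n-1}\ne x^n=x^*$.

*Example 11 (Algorithm 2 can cycle).* Given $c>0$, take $n=1$, $\phi=-1$, $\psi=1$, and $f(x)=3cx$, so that $x^*=0$. Start from $x^0=1$ and $\lambda^0=f(x^0)=3c$.

Since $3c>c(x^0-\phi)=2c$, we get $(x^1,\lambda^1)=(-1,-3c)$. Since $-3c<c(x^1-\psi)=-2c$, we get $(x^2,\lambda^2)=(1,3c)$. The iteration thus cycles, whereas Algorithm 1 gives $x^1=0$ from either initial policy.

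Hence the equivalence of the two algorithms stated in [8, Remark 7] fails in general for two finite obstacles. So does the bound for the primal-dual active set method that is deduced from it there. This is consistent with the nonconvergence for $c=1$ reported in [8, Section 5]. It does not affect [8, Theorem 9], which concerns Howard's algorithm.

## 6. Concluding Remarks

For a strictly T-monotone operator, the monotonicity of Howard's iterates, the bound of $n+1$ iterations, and the uniqueness of the solution all follow from Lemma 3. No inner controls or nested policies are needed, and continuity enters only in the existence of the iterates. Under the standard rule the solution is reached by iteration $n$, and this cannot be improved. The bound of $n+1$ iterations also holds for the primal-dual active set method with only an upper obstacle, provided its subproblems are solvable, but it can fail with two obstacles.
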